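# A rank-one structure independent of the random connectivity can emulate dynamics of any dimension

Claude

*Autonomous unpublished manuscript*

## Summary

When the connectivity of a recurrent network is a random matrix plus an independent low-rank term, the rank is usually taken to set the number of collective variables. We prove that this rule fails at rank one. Consider a large tanh network with Gaussian random connectivity of any fixed nonzero strength and a constant Gaussian input. For any Lipschitz input-driven system of any dimension that is confined to a ball, there is a rank-one structure, independent of the random matrix, with which the network emulates that system. With probability tending to one as the network grows, the error in the vector field stays below a prescribed tolerance for all times and all bounded inputs. The left-connectivity vector is a polynomial in the right-connectivity and input vectors. It is non-Gaussian and has large norm. The computation survives slow resampling of all random synapses for times exponential in the network size. In contrast, without a time-dependent input, truncating the connectivity to a small enough fraction of its singular vectors leaves a network that is almost motionless on average.

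## Introduction

Mastrogiuseppe and Ostojic (2018) studied networks whose connectivity is the sum of a random matrix and a weak low-rank matrix, assuming the two parts independent. They showed that the mean activity lies in the span of the right-connectivity and input vectors, and they enlarged the repertoire of computations by raising the rank. They closed with a conjecture: the low-dimensional structure of the connectivity determines the computation, so that a network might be understood by keeping its dominant singular vectors.

Later work made the role of rank precise. Without a random part, networks of rank $R$ with several populations and a constant input approximate arbitrary $R$-dimensional systems (Beiran et al., 2021). Richer behavior at rank one is known when the structure is *correlated* with the random matrix. This is the setting of echo-state and FORCE networks (Jaeger and Haas, 2004; Sussillo and Abbott, 2009), of universality results for feedback through trained readouts (Maass et al., 2007), and of the theory of Schuessler et al. (2020). The last authors describe the independent case as one that leaves the random connectivity non-functional.

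Several observations suggest that an independent random part can matter more. Disorder can induce oscillations in excitatory-inhibitory networks (Hermann and Touboul, 2012). Strong rank-one structure can produce coherent chaos (Landau and Sompolinsky, 2018) and high-dimensional responses (Wan and Rosenbaum, 2025). In some trained networks, accurate performance requires many small singular modes (Hawes and Nolan, 2026). These works do not determine which computations a weak, independent structure can implement.

Here we show that, if the left-connectivity vector may be non-Gaussian and large, such a structure can approximate any bounded Lipschitz dynamics already at rank one. An independent structure senses the random input only through one number, its variance. We show that this number gives access to a memory of arbitrary dimension.

## Results

We use the network of Mastrogiuseppe and Ostojic, with $\phi=\tanh$:

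$$\dot x=-x+J\phi(x)+I+\eta\sum_{l=1}^q u_l(t)I^{(l)}+\xi(t),\qquad J=g\chi+\frac{mn^T}{N}.\tag{1}$$

The entries of $\chi$ are independent $\mathcal N(0,1/N)$ variables. The vectors $m,I,I^{(1)},\dots,I^{(q)}$ are independent standard Gaussian vectors, independent of $\chi$. They form the columns of a matrix $X$ with rows $X_i$. The stimulus $u$ is measurable with values in $U=[-1,1]^q$, and $\xi$ is a measurable perturbation. On $\mathbb R^N$ we write $\langle a,b\rangle=a^Tb/N$ and $\|a\|^2=\langle a,a\rangle$. Matrices carry the operator norm.

The outputs are $d$ leaky readout units, which do not feed back:

$$\dot z_j=-z_j+\langle w^{(j)},\phi(x)\rangle,\qquad z(0)=0.$$

The left-connectivity and readout vectors are specified by polynomials:

$$n_i=Q_0(X_i),\qquad w^{(j)}_i=Q_j(X_i).$$

The structure is therefore independent of $\chi$ and has entries of order $1/N$, which are the two assumptions of the original theory. Polynomials of degree one give jointly Gaussian vectors. We allow any degree.

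### Rank one suffices for dynamics of any dimension

A *target* is a Lipschitz map $f:\mathbb R^d\times U\to\mathbb R^d$ with $p\cdot f(p,u)<0$ whenever $|p|=1$. Any bounded region of a smooth system can be put in this form by rescaling and modifying the system outside that region. The target receives the stimulus as the units filter it: $\dot{\bar u}=-\bar u+u$, with $\bar u(0)=0$.

A solution *emulates $f$ to accuracy $\varepsilon$* if there is a Lipschitz path $p$ in the unit ball, with $p(0)=0$, such that

$$|\dot p-f(p,\bar u)|\le\varepsilon\ \text{ almost everywhere},\qquad |z-p|\le\varepsilon .$$

**Theorem 1.** *Fix $g>0$, $d\ge1$, $q\ge0$, a target $f$ and $\varepsilon>0$. There are polynomials $Q_0,\dots,Q_d$, constants $\eta,\zeta,C,T_0>0$ and a continuous function $s_0$ on $[-T_0,0]$, none depending on $N$, $X$ or $\chi$, with the following property. With probability tending to one as $N\to\infty$, there are a state $x^*$ and a $C$-Lipschitz affine map $\Pi:\mathbb R^N\to\mathbb R^d$ such that:*

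*(a) For every stimulus $u$, every $\xi$ with $\sup_t\|\xi(t)\|\le\zeta$, and every $x(0)$ within $\zeta$ of $x^*$, the solution emulates $f$ to accuracy $\varepsilon$ on $[0,\infty)$.*

*(b) Along these solutions, $|\Pi x(t)-p(t)|\le\varepsilon$, and $x(t)$ stays within $\varepsilon$ of the line $x^*+\mathbb Rm$.*

*(c) The second singular value of $J$ is at most $\varepsilon$ times the first.*

*(d) Started from $x(-T_0)=I$, with $u=0$ and the transient input $\xi(t)=s_0(t)m$, the network is within $\zeta$ of $x^*$ at time $0$.*

Designing, starting and reading out the network thus require no knowledge of $\chi$. Part (b) shows that the $d$ variables are carried by the recurrent units themselves, although the activity is almost one-dimensional.

By Gronwall's inequality, $z$ follows the true solution of the target on any fixed time interval, with an error that vanishes with $\varepsilon$. Properties that persist under small errors in the vector field, such as confinement to a trapping region or circulation around a stable cycle, hold for all time.

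The condition $g>0$ is necessary. At $g=0$, with no stimulus or perturbation, the network reduces to a scalar equation and cannot sustain an oscillation.

### The variance of the random input acts as an addressable memory

We outline the mechanism here, leaving out the stimulus. The proof is in *Methods*. Write

$$x=\kappa m+I+g\chi r,\qquad \dot\kappa=-\kappa+\langle n,\phi(x)\rangle,\qquad \dot r=-r+\phi(x).$$

The vector $r$ is a fading record of past activity, held in the random input $g\chi r$. The structure senses only the variance $\Delta=g^2\|r\|^2$ of that input. The choice of $Q_0$ makes $\dot\kappa$ an essentially arbitrary function of $(\kappa,\Delta)$.

The variance obeys

$$\dot\Delta=-2\Delta+2g^2\langle r,\phi(x)\rangle .$$

Its rate of change measures the overlap between the stored record and the activity pattern selected by the present value of $\kappa$. Moving $\kappa$ to a value $a$ therefore reads the memory at address $a$, and staying there writes to it.

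We make $(\kappa,\Delta)$ run through a fast cycle. In each cycle the network reads finitely many addresses, computes a function of what it has read, and divides its time among the addresses accordingly. The recent fractions of time spent at the addresses encode $p$.

### The computation survives turnover of the random synapses

Synapses are volatile (Mongillo et al., 2017), and a structure fitted to one realization of $\chi$ has no reason to work for another. The present one does not depend on the realization, and it keeps working while $\chi$ is replaced.

**Theorem 2.** *In the setting of Theorem 1, the design can be chosen so that the following also holds for some $\tau_0,c_0>0$. Let the entries of $\chi(t)$ be independent stationary Ornstein–Uhlenbeck processes, independent of $X$, with variance $1/N$ and correlation time $\tau_\chi\ge\tau_0$. Let $\xi=0$, and start at the state $x^*$ of $\chi(0)$. With probability tending to one, for every stimulus, the solution emulates $f$ to accuracy $\varepsilon$ on $[0,e^{c_0N}]$.*

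The time $\tau_0$ does not depend on $N$. The random matrix can therefore be renewed exponentially many times while $m$, $n$ and the readouts stay fixed.

### Low-rank truncation loses the computation

Let $J_R$ be the truncation of $J$ to its $R$ leading singular components.

**Theorem 3.** *Fix $g>0$, a nonzero polynomial $Q_0$ and $\gamma>0$. There is $c_1>0$ such that, with probability tending to one, for every $R\le c_1N$, every solution of $\dot x=-x+J_R\phi(x)+I$ satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^T\|\dot x\|^2\,dt\le\gamma^2 .$$

Apply Theorem 1 with $q=0$ to a planar target that has an attracting limit cycle through the origin. The output of the full network circles forever, and $J$ can be made as close to rank one, in relative operator norm, as we wish. In every truncation of rank $o(N)$, the long-time mean square speed of the output tends to zero as $N\to\infty$. A truncation needs a rank proportional to $N$ to reproduce this two-dimensional computation.

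## Discussion

In the model of Mastrogiuseppe and Ostojic, rank bounds the dimension of the mean activity, but it does not bound the dimension of the computation. The conjecture that dominant singular vectors capture the computation fails within this model, even with an arbitrarily large singular-value gap. Dimensionality reduction can fail too: the leading direction $m$ carries a fast oscillation, while the task variables are linearly encoded in directions of small variance.

This is consistent with the original stability analysis, which closes on a few macroscopic variables near a fixed point. Our solutions never settle at a fixed point. Sharing one channel among many variables recalls time-multiplexed reservoirs (Appeltant et al., 2011). Here the network needs no delay line or external clock.

The construction concerns what the model can do, and we do not propose it as a biological mechanism. It uses a nonzero constant input, mostly saturated units, and an oscillation much faster than the time constant of a unit. We give no useful bounds on the degree of $Q_0$, the norm of $n$ or the required $N$. The emulation controls the vector field and is not a smooth conjugacy. We make no universality claim for jointly Gaussian connectivity vectors. A natural next question is how the attainable dimension grows with $\|n\|$.

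## Methods

### Overview and conventions

We first study the network with $\kappa$ imposed from outside (Lemmas 1–4). We then design a planar controller (Lemma 5) and close the loop (Proposition 6).

Write $W=g\chi$. Constants are chosen in this order:

1. a saturation level $A$;
2. the addresses;
3. a small coding amplitude $\delta$;
4. the controller;
5. a large frequency $\omega$, with $\eta=1/\omega$;
6. the polynomials;
7. the tolerance $\zeta$.

Only then does $N\to\infty$. Constants in $O(\cdot)$ depend on $g,d,q,f$ and the first two choices, but not on $\delta$, $N$, time or the stimulus.

We use standard concentration results (Ledoux, 2001). In particular, a fixed $N_1\times N_2$ block of $\chi$ has norm above $(\sqrt{N_1}+\sqrt{N_2})/\sqrt N+t$ with probability at most $e^{-Nt^2/2}$.

### The driven network forgets its past

Let $\mathcal K=[A,A+3]$ and $\Omega=\mathcal K\times\{1\}\times U$. A *drive* is a measurable family $(\nu_t)_{t\in\mathbb R}$ of probability measures on $\Omega$. Set

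$$\Phi_t(h)=\int\phi(Xb+h)\,\nu_t(db),\qquad (\mathcal Fe)(t)=\int_{-\infty}^te^{-(t-s)}e(s)\,ds .$$

A *response* to the drive is a path $r$ with $r=\mathcal F\Phi(Wr)$. The *defect* of a path $h$ is $\mathcal Dh=h-W\mathcal F\Phi(h)$. We use the norm $|e|_t=\sup_{s\le t}e^{-(t-s)/2}\|e(s)\|$, for which $|\mathcal Fe|_t\le2|e|_t$.

The first lemma is a uniform version of the suppression of chaos by strong input (Rajan et al., 2010).

**Lemma 1.** *If $A$ is large enough, then with probability tending to one the following hold. We have $\|\chi\|\le3$ and $\|Xb\|\le2|b|$ for all $b$. For every drive, every $t$, and all paths $h,\tilde h$ with norms at most $3g+1$,*

$$|h-\tilde h|_t\le(2+12g)\,|\mathcal Dh-\mathcal D\tilde h|_t .$$

*Proof.* The first two bounds are standard. Let $\gamma=\min(1,1/(168g^2))$. There are $e^{NO(\alpha\log(1/\alpha))}$ blocks of $\chi$ with at most $\alpha N$ rows and columns. For small enough $\alpha$, a union bound shows that all of them have norm at most $\gamma$.

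Choose $L$ with $\phi'(L)\le\gamma$ and $2(3g+1)^2/L^2\le\alpha/2$. For large $A$, the law of large numbers shows that at most $\alpha N/2$ indices satisfy $\min_{b\in\Omega}|X_i\cdot b|\le2L$. At each time, at most $\alpha N/2$ indices satisfy $\max(|h_i|,|\tilde h_i|)>L$.

Put $e=h-\tilde h$. Then $\Phi_s(h)-\Phi_s(\tilde h)=\Gamma_se$, where $\Gamma_s$ is diagonal with entries in $[0,1]$, of which at most $\alpha N$ exceed $\gamma$. Separating those entries gives $\|\Gamma_s\chi\Gamma_{s'}\|\le7\gamma$ for all $s,s'$.

The operator $\mathcal Te=W\mathcal F(\Gamma e)$ therefore has norm at most $6g$, and $\mathcal T^2$ has norm at most $84g^2\gamma\le1/2$. Iterating the identity $e=\mathcal Dh-\mathcal D\tilde h+\mathcal Te$ once proves the claim. ∎

We fix such an $A\ge1+6g^2$. Solve $\dot r=-r+\Phi(Wr)$ from $r=0$ at time $t-T$, and extend the solution by zero to earlier times. Then $|\mathcal D(Wr)|_t\le3ge^{-T/2}$. By Lemma 1, these solutions converge as $T\to\infty$ to a unique response, with error $O(e^{-T/2})$ at time $t$. A constant drive has a constant response.

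### Mean-field description, uniformly over drives and times

Let $\mathcal C(\alpha,\beta,\lambda)=\mathbb E[\phi(Z)\phi(Z')]$, where $Z,Z'$ are jointly Gaussian and centered, with variances $\alpha,\beta$ and covariance $\lambda$. This function is Lipschitz, by Gaussian interpolation. For a polynomial $Q$, define

$$F_Q(b,\Delta)=\mathbb E\big[Q(X_1)\,\phi(X_1\cdot b+\sqrt\Delta\,Z)\big],$$

where $Z$ is an independent standard Gaussian. Let $\mathcal R$ contain all values $r(t)$ of all responses, together with the vectors $\phi(Xb+Wr(t))$ for $b\in\Omega$.

**Lemma 2.** *Given $\zeta>0$ and finitely many polynomials $Q$, there is a set $\mathcal G_N$ of pairs $(X,\chi)$, of probability tending to one, on which Lemma 1 holds and the norms $\|Q(X)\|$ are bounded independently of $N$. On $\mathcal G_N$, the following hold with error at most $\zeta$, for all $r,r'\in\mathcal R$ and $b,b'\in\Omega$:*

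1. *$\langle Xb+Wr,Wr'\rangle\approx g^2\langle r,r'\rangle$.*
2. *$\langle\phi(Xb+Wr),\phi(Xb'+Wr')\rangle\approx\mathcal C\big(|b|^2+g^2\|r\|^2,\ |b'|^2+g^2\|r'\|^2,\ b\cdot b'+g^2\langle r,r'\rangle\big)$.*
3. *$\langle Q(X),\phi(Xb+Wr)\rangle\approx F_Q(b,g^2\|r\|^2)$.*
4. *For a given drive and time, any two pairs in $\mathcal G_N$ give the same value of $g^2\|r(t)\|^2$.*

*Proof.* Fix a small $\gamma>0$. Approximate a response at time $t$ by the solution started from zero at $t-T$, and then by an Euler scheme. In each step, average the drive over the step and round it to a finite net of finitely supported measures on $\Omega$. All Lipschitz constants involved are independent of $N$.

Hence finitely many schemes, chosen independently of $N$, approximate every element of $\mathcal R$ within $\gamma$. The scheme used for $r(t)$ depends only on the drive and $t$. We obtain a finite list of vectors that starts with $0$. Each later vector is a fixed convex combination of $0$ and vectors $\phi(Xb+Wr)$ with $r$ earlier in the list.

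We now use Gaussian conditioning, as in Bolthausen (2014). Apply Gram–Schmidt to the list, inserting a new unit vector whenever a term is linearly dependent on earlier ones. This gives orthonormal vectors $e^1,\dots,e^L$, where $e^l$ is a measurable function of $X$ and $\chi e^1,\dots,\chi e^{l-1}$. Conditionally on these data, $\chi$ restricted to the orthogonal complement of $e^1,\dots,e^{l-1}$ keeps its original law. So the vectors $Z^l=\chi e^l$ are independent standard Gaussian vectors, independent of $X$.

For $r=\sum_lc_le^l$ with $|c|\le1$, we have

$$(Xb+Wr)_i=X_i\cdot b+g\sum_lc_lZ_i^l .$$

The uniform law of large numbers over the compact set of parameters $(b,c,b',c')$ gives statements 1–3 on the unit ball of the span, with an error tending to zero. Every element of $\mathcal R$ is within $\gamma$ of this ball. Continuity proves statements 1–3 if $\gamma$ is small.

Finally, statement 2 on the span and induction along the list show that all inner products between listed vectors converge in probability to constants. Requiring in $\mathcal G_N$ that they be close to these constants gives statement 4. ∎

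### The feedback function can be chosen freely

The next argument follows the duality method of Cybenko (1989).

**Lemma 3.** *The functions $F_Q$ are dense in the continuous functions on $\Omega\times[0,g^2]$.*

*Proof.* Suppose a finite signed measure $\lambda$ annihilates every $F_Q$. The bounded continuous function

$$Y\longmapsto\int\mathbb E\,\phi(Y\cdot b+\sqrt\Delta\,Z)\,\lambda(db,d\Delta)$$

is then orthogonal to all polynomials in Gaussian $L^2$, so it vanishes.

The second coordinate of $b$ equals one. Let $b'$ and $Y'$ denote the other coordinates of $b$ and $Y$. Differentiate in $Y_2$ and take the Fourier transform in $Y_2$. The transform of $\phi'$ is $\pi\varpi/\sinh(\pi\varpi/2)$, which never vanishes. Hence

$$\int e^{-\Delta\varpi^2/2}e^{i\varpi Y'\cdot b'}\,d\lambda=0\qquad\text{for all }\varpi\ne0\text{ and all }Y'.$$

These integrands span a dense algebra by the Stone–Weierstrass theorem, so $\lambda=0$. ∎

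### Choice of the addresses

Set $k=d+1$, $a_0=A+1$ and $a_+=A+2$. We will take addresses $a_1,\dots,a_k$ near $a_+$. The baseline weights are $y^*_0=1/2$ and $y_j^*=1/(2k)$ for $j\ge1$. With $Z,Z'$ independent standard Gaussians, define

$$K_\Delta(a,a')=\mathbb E\big[\phi(aZ+\sqrt{1+\Delta}\,Z')\,\phi(a'Z+\sqrt{1+\Delta}\,Z')\big].$$

The bounds $|\phi''|\le2\phi'$ and $\mathbb E\,\phi'(aZ+\text{const})\le1/A$ give $|\partial_\Delta K_\Delta|\le3/A$ for $a,a'\in\mathcal K$. Thus

$$\Delta\longmapsto g^2\sum_{i,j}y_i^*y_j^*K_\Delta(a_i,a_j)\tag{2}$$

is a contraction of $[0,g^2]$ with constant $1/2$. Its fixed point $\Delta^*$ depends continuously on the addresses. Write $K=K_{\Delta^*}$ and

$$v^*(a)=-2\Delta^*+2g^2\sum_jy_j^*K(a,a_j).$$

Then $\sum_jy_j^*v^*(a_j)=0$.

If $a_1,\dots,a_k$ all equal $a_+$, then

$$v^*(a_+)=-v^*(a_0)=\tfrac{g^2}{2}\big(K(a_+,a_+)-K(a_0,a_0)\big)>0 .$$

Define

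$$B_0=[a_0-2\rho,a_0+2\rho],\qquad B_1=[a_+-\rho,a_++\rho],\qquad B_2=[a_+-2\rho,a_++2\rho].$$

By continuity, we can fix $\rho\in(0,1/8)$, $c>0$ and $a_1<\dots<a_k$ in the interior of $B_1$ such that $v^*\le-2c$ on $B_0$ and $v^*\ge2c$ on $B_2$.

The matrix $\mathsf K=(K(a_i,a_j))_{0\le i,j\le k}$ is positive definite. Indeed, a null vector $(\lambda_j)$ would give $\sum_j\lambda_j\tanh(a_jt)=0$ for all $t$. The odd Taylor coefficients of $\tanh$ are nonzero, so a Vandermonde argument gives $\lambda=0$.

Let $b_a=(a,1,0)$. Let $r^*$ be the response to the constant drive $\nu^*$ that gives mass $y_j^*$ to $b_{a_j}$. Put

$$\phi_j=\phi(Xb_{a_j}+Wr^*),\qquad x^*=a_+m+I+Wr^*.$$

Then $r^*=\sum_jy_j^*\phi_j$. Lemma 2 and the contraction (2) give

$$g^2\|r^*\|^2=\Delta^*+O(\zeta).\tag{3}$$

### Reading the memory

Fix a Lipschitz partition of unity $\psi_0,\dots,\psi_k$ on $\mathcal K$ with $\psi_j(a_j)=1$. Consider a drive equal to $\nu^*$ for $t<0$ and concentrated at $b(t)=(\kappa(t),1,\eta\bar u(t))$ for $t\ge0$. Let $\mu_t$ be the $\kappa$-marginal of the probability measure $(\mathcal F\nu)(t)$. Define

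$$y_j(t)=\int\psi_j\,d\mu_t\quad(0\le j\le k),\qquad P_j(t)=\frac{y_j(t)-y_j^*}{\delta}\quad(1\le j\le d).$$

Thus $\dot y_j=-y_j+\psi_j(\kappa)$ and $P(0)=0$. For the response $r$, set

$$V_t(a)=-2g^2\|r(t)\|^2+2g^2\big\langle r(t),\phi(Xb_a+Wr(t))\big\rangle .$$

Given $\mathbf v=(v_1,\dots,v_k)$, put $\hat v_0=-\frac1k\sum_{j\ge1}v_j$. Let $\hat P(\mathbf v)$ consist of coordinates $1,\dots,d$ of the vector

$$(2g^2\delta\,\mathsf K)^{-1}\big((\hat v_0,\mathbf v)-(v^*(a_j))_{j=0}^k\big).$$

**Lemma 4.** *Fix $C_0$. Let $\delta$ be small, $\eta,\zeta\le\delta^2$ and $(X,\chi)\in\mathcal G_N$. Suppose that for $0\le t\le T$,*

$$\int\operatorname{dist}(a,\{a_0,\dots,a_k\})\,\mu_t(da)\le C_0\delta^2,\qquad \big|g^2\|r(t)\|^2-\Delta^*\big|\le C_0\delta^2,\qquad |P(t)|\le2.\tag{4}$$

*Then on $[0,T]$, with $\mathbf v=(V_t(a_j))_{j\ge1}$ and constants that may depend on $C_0$,*

$$\|r-r^*\|=O(\delta),\qquad \sup_{\mathcal K}|V_t-v^*|=O(\delta),\qquad \langle r,\phi_i\rangle=(\mathsf Ky)_i+O(\delta^2),$$

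$$V_t(a_0)=\hat v_0+O(\delta^2),\qquad \hat P(\mathbf v)=P+O(\delta).$$

*Proof.* Let $E=E(t)=\delta+\sup_{s\le t}|y(s)-y^*|$. By the first assumption, the constant path $Wr^*$ has defect

$$W\sum_j(y_j^*-y_j)\phi_j+O(\delta^2).$$

Lemma 1 gives $\|r(s)-r^*\|=O(E)$ for all $s\le t$.

The second assumption and polarization now give $g^2\langle r(s),r(s')\rangle=\Delta^*+O(E^2)$ for all $s,s'\le t$. This includes negative times, where $r=r^*$. Insert $r=\mathcal F\Phi(Wr)$ into the inner product below and use statement 2 of Lemma 2. For $r'=r(t)$ or $r'=r^*$, we obtain

$$\langle r(t),\phi(Xb_a+Wr')\rangle=\sum_jK(a,a_j)y_j(t)+O(E^2).\tag{5}$$

Take $r'=r^*$ and $a=a_i$, and average with weights $y_i^*$. The left side becomes $\langle r(t),r^*\rangle=\Delta^*/g^2+O(E^2)$. Hence

$$(y^*)^T\mathsf K(y-y^*)=O(E^2).\tag{6}$$

Since $\sum_j(y_j-y_j^*)=0$, this is equivalent to $\sum_jv^*(a_j)(y_j-y_j^*)=O(E^2)$. As $v^*(a_0)<0<v^*(a_k)$, these two relations determine coordinates $0$ and $k$ of $y-y^*$ from the other coordinates, up to $O(E^2)$.

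The third assumption therefore gives $E\le C\delta+CE^2$ for a constant $C\ge1$. The function $E$ is continuous and starts at $\delta$, so $E\le2C\delta$ when $\delta$ is small.

Equation (5) with $r'=r(t)$ now gives

$$V_t(a)=v^*(a)+2g^2\sum_jK(a,a_j)(y_j-y_j^*)+O(\delta^2).$$

By (6), $\sum_jy_j^*V_t(a_j)=O(\delta^2)$, which is the claim about $\hat v_0$. Inverting $\mathsf K$ gives the claim about $\hat P$. ∎

### A planar controller that reads and writes

Let $M=4g^2$. Let $\mathcal V$ be the set of $M$-Lipschitz functions $v:\mathcal K\to[-M,M]$ with $v\le-c$ on $B_0$ and $v\ge c$ on $B_2$. Write $v_j=v(a_j)$ and $\mathbf v=(v_1,\dots,v_k)$.

Let $\ell$ be any continuous map from $[c,M]^k\times U$ to probability vectors in $\mathbb R^k$. It prescribes the dwell times

$$T_0'=\frac1{|v_0|},\qquad T_j'=\frac{\ell_j(\mathbf v,u)}{v_j}\quad(1\le j\le k).$$

The next lemma provides one feedback law that produces these times for every $v\in\mathcal V$.

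**Lemma 5.** *For every $\gamma>0$ there are a bounded Lipschitz function $G(\kappa,\theta,u)$ and $\gamma'>0$ with the following property. Let $v\in\mathcal V$ and $u\in U$. Let $(\kappa,\theta)(\tau)$ be absolutely continuous, with $\kappa(0)\in B_1$ and $|\theta(0)|\le\gamma'$. Suppose that*

$$|\kappa'-G(\kappa,\theta,u)|\le\gamma',\qquad|\theta'-v(\kappa)|\le\gamma'$$

*until time $3/c$, or until the path leaves $\mathcal K\times[-1,2]$ if that is earlier. Then the path stays in this rectangle up to a time $S\in[1/M,3/c]$ at which $\theta(S)=0$ and $\kappa(S)\in B_1$. For every $1$-Lipschitz $\psi$ with $|\psi|\le1$,*

$$\Big|\int_0^S\psi(\kappa)\,d\tau-\sum_{j=0}^kT_j'\,\psi(a_j)\Big|\le\gamma.\tag{7}$$

We use Proposition 3 of Hanin and Sellke (2017). It states that every continuous real function on a compact subset of Euclidean space is a uniform limit of *max-min strings*. Such a string starts from an affine function and, finitely many times, takes the maximum or minimum of the current function and a new affine function.

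*Proof.* Steps 1–5 concern the exact equations with $\theta(0)=0$.

While $\kappa\in B_2$, the variable $\theta$ increases and $d\kappa/d\theta=G/v(\kappa)$. Call a Lipschitz function $G$ a *block* if it vanishes unless $\kappa\in B_2$ and $0<\theta<1$. A block leaves $B_2$ invariant and defines a map from $\kappa$ at $\theta=0$ to $\kappa$ at $\theta=1$. Rescaling $\theta$ and $G$ compresses a block into any shorter interval without changing this map. Blocks can therefore be placed in sequence.

Consider continuous maps $\kappa\mapsto H(\kappa,\mathbf v,u)$ from a compact interval in the interior of $B_2$ into that interior. Call $H$ *realizable* if block maps approximate it uniformly in $\kappa$, $v\in\mathcal V$ and $u\in U$. Uniform limits of realizable maps are realizable. So are compositions, provided the range of each map lies in the interior of the domain of the next.

*Step 1: Every continuous nondecreasing map $H(\kappa)$ is realizable.* By approximation, we may assume that $H$ is an increasing smooth diffeomorphism of $B_2$. Let $\beta$ be a smooth function rising from $0$ to $1$ within $[1/3,2/3]$, and put $\Psi_\theta=(1-\beta(\theta))\,\mathrm{id}+\beta(\theta)H$. On $B_2$, set

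$$G=-\Lambda\,\tilde\beta(\theta)\,\sin\!\Big(2\pi L\,\frac{\Psi_\theta^{-1}(\kappa)-\min B_2}{|B_2|}\Big).$$

Here $L$ is an integer and $\Lambda=2M\sup|\partial_\theta\Psi|$. The smooth function $\tilde\beta\ge0$ is supported in $(0,1)$ and equals one on $[1/3,2/3]$.

The coordinate $\Psi_\theta^{-1}(\kappa)$ has derivative $(G/v-\partial_\theta\Psi)/\Psi_\theta'$. It cannot increase where the sine is at least $1/2$, and it cannot decrease where the sine is at most $-1/2$. Its total change is therefore at most $2|B_2|/L$. Let $L\to\infty$.

*Step 2: Measurement.* Represent a number $s\in[-R,R]$ by $\kappa=a_++\rho s/R$. Let $\lambda(u)$ be affine and $1\le j\le k$. We claim that $s\mapsto s+\lambda(u)/v_j$ is realizable, on any interval of values for which both sides stay inside $(-R,R)$.

Use Step 1 to move $\kappa$ to $a_j+\sigma s$, with error at most $\sigma^2$. Then apply a block equal to $\sigma\beta'(\theta)\lambda(u)$ on $B_1$. Since $v$ is Lipschitz and $v\ge c$, this block displaces $\kappa$ by $\sigma\lambda(u)/v_j+O(\sigma^2)$. Undo the first affine map using Step 1. The total error tends to zero with $\sigma$.

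*Step 3: Computation.* By Steps 1 and 2, we can reset $s$ to zero, take its positive or negative part, and add any affine function $\lambda(Y)$ of

$$Y=(1/v_1,\dots,1/v_k,\ u/v_1).$$

Since $\max(s,\lambda)=\max(s-\lambda,0)+\lambda$, and similarly for the minimum, we can evaluate any max-min string in $Y$. We take $R$ larger than all intermediate values.

The map $(\mathbf v,u)\mapsto Y$ is a homeomorphism onto a compact set. The result of Hanin and Sellke, followed by Step 1 to convert $s$ to a position in $B_1$, shows that $\kappa\mapsto H(\mathbf v,u)$ is realizable for every continuous $H$ with values in $B_1$.

*Step 4: Writing.* For $0\le\theta\le1$, the desired path is

$$\alpha(\theta)=a_1+\sum_{j=1}^{k-1}(a_{j+1}-a_j)\,\mathbf 1\{\theta>\ell_1+\dots+\ell_j\}.$$

Replace the indicators by narrow ramps. This gives a continuous function $\tilde\alpha(\theta,\mathbf v,u)$ with values in $[a_1,a_k]$, uniformly close to $\alpha$ in $L^1(d\theta)$.

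Divide $[0,1]$ into many equal slots. At the start $\theta_l$ of each slot, insert a very short block from Step 3 that sends $\kappa$ close to $\tilde\alpha(\theta_l,\mathbf v,u)$. Put $G=0$ on the rest of the slot.

The resulting block $G_\uparrow$ maps $B_1$ into $B_1$ and makes $\int_0^1|\kappa-\alpha|\,d\theta$ uniformly as small as desired. Since $d\tau=d\theta/v(\kappa)$, this phase contributes $\sum_{j\ge1}T_j'\psi(a_j)$ to the integral in (7), with arbitrarily small error.

*Step 5: Return.* For small $\sigma>0$, define

$$Z_+=\big([a_0+\sigma,\infty)\times[1+3\sigma,\infty)\big)\cup\big([a_0+\sigma,a_+-2\rho]\times[1+\sigma,\infty)\big),$$

$$Z_-=\big((-\infty,a_+-\sigma]\times(-\infty,-3\sigma]\big)\cup\big([a_0+2\rho,a_+-\sigma]\times(-\infty,-\sigma]\big).$$

Let $H_\pm=(1-\operatorname{dist}_\infty(\cdot,Z_\pm)/\sigma)_+$, and set $G=G_\uparrow+\sigma^{-2}(H_--H_+)$. The added terms vanish for $0\le\theta\le1$.

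After $\theta=1$, the value of $\kappa\in B_1$ stays fixed until $\theta=1+2\sigma$. Since $\theta$ increases while $\kappa\in B_2$, the path enters $Z_+$ at a height in $[1+2\sigma,1+3\sigma]$. It then moves left at speed $\sigma^{-2}$ and reaches $a_0+\sigma$ within time $3\sigma^2$. During this move $\theta$ changes by at most $3M\sigma^2<\sigma$, so the path does not leave $Z_+$ early.

Next, $\kappa$ stays in $[a_0,a_0+\sigma]$ while $\theta$ decreases to $-2\sigma$. This takes time $1/|v_0|+O(\sigma)$. By the same argument as before, the path then enters $Z_-$ and crosses to $a_+-\sigma$, arriving with $\theta\in[-4\sigma,-\sigma]$. Finally, $\theta$ rises to zero with $\kappa\in[a_+-\sigma,a_+]$.

All phases other than writing and descending last $O(\sigma)$ in total. This proves (7) with any desired margin. It also gives the bounds on $S$, since $2/M\le\sum_jT_j'\le2/c$.

*Step 6: Errors.* The exact paths stay a fixed distance from the boundary of the rectangle. They end a fixed distance inside $B_1$, crossing $\theta=0$ at speed at least $c$. Their vector fields are uniformly bounded and uniformly Lipschitz. By Gronwall's inequality, a perturbed path remains within a constant multiple of $\gamma'$ of the exact one. For small $\gamma'$, it crosses $\theta=0$ at a nearby time and satisfies all the conclusions. ∎

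### Closing the loop: proof of Theorem 1

**The design.** Given $(\mathbf v,u)\in[c,M]^k\times U$, let $\tilde P$ be the projection of $\hat P(\mathbf v)$ onto the ball of radius $3$. Define

$$\pi_j=y_j^*+\delta\big(\tilde P_j+f_j(\tilde P,u)\big),\qquad1\le j\le d.$$

Determine $\pi_0$ and $\pi_k$ from

$$\sum_{j=0}^k\pi_j=1,\qquad \hat v_0\pi_0+\sum_{j=1}^kv_j\pi_j=0.\tag{8}$$

This system has determinant $v_k-\hat v_0\ge2c$. For $j\ge1$, let $\ell_j$ be proportional to $v_j\max(\pi_j,1/(4k))$, normalized to sum to one.

Take $G$ and $\gamma'$ from Lemma 5 with $\gamma=\delta^2$, and extend $G$ continuously to all $u\in\mathbb R^q$. Choose $\omega\ge\delta^{-2}$ large, and put $\eta=1/\omega$. By Lemma 3, choose polynomials such that, for $b=(\kappa,1,b'')\in\Omega$ and $\Delta\in[0,g^2]$,

$$\big|F_{Q_0}(b,\Delta)-\kappa-\omega G(\kappa,\omega(\Delta-\Delta^*),b''/\eta)\big|\le1,\tag{9}$$

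$$\big|F_{Q_j}(b,\Delta)-(\psi_j(\kappa)-y_j^*)/\delta\big|\le\delta\qquad(1\le j\le d).\tag{10}$$

Finally choose $\zeta\le\delta^2$ small in terms of all previous choices, and take $\mathcal G_N$ from Lemma 2.

We allow $\chi$ to vary in time, so that the same argument serves for Theorem 2.

**Proposition 6.** *Let $\chi(t)$ be a measurable path with $(X,\chi(t))\in\mathcal G_N$ and $\|\chi(t)-\chi(s)\|\le\zeta(1+|t-s|)$. Suppose $\|\xi\|\le\zeta$, and let $x(0)$ be within $\zeta$ of the state $x^*$ of $\chi(0)$. Then, for every stimulus, the solution emulates $f$ to accuracy $O(\delta)$ on $[0,\infty)$.*

*Proof.* *Step 1: Reduction.* Define $\kappa$ by $\dot\kappa=-\kappa+\langle n,\phi(x)\rangle$ and $\kappa(0)=a_+$. Put $b=(\kappa,1,\eta\bar u)$ and $h=x-Xb$. Equation (1) becomes

$$\dot h=-h+W(t)\phi(Xb+h)+\xi,\qquad\text{so that}\qquad\|h\|\le3g+\zeta .$$

For negative times, use the drive $\nu^*$, the matrix $W(0)$ and the value $h=W(0)r^*$. As long as $\kappa\in\mathcal K$, the solution defines a drive. Put $r=\mathcal F\Phi(h)$.

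Fix $t$, and let $r^t$ be the response to this drive for the frozen matrix $W(t)$. With respect to that matrix, the defect of $h$ at time $s\le t$ is $O(\zeta(1+t-s))$. Lemma 1 gives

$$\|h(t)-W(t)r^t(t)\|+\|r(t)-r^t(t)\|=O(\zeta).\tag{11}$$

Define

$$\Delta(t)=g^2\|r(t)\|^2,\qquad \tilde V_t(a)=-2\Delta(t)+2g^2\langle r(t),\phi(Xb_a+h(t))\rangle .$$

The function $\tilde V_t$ is bounded by $M$ and is $M$-Lipschitz in $a$. It is Lipschitz in $t$ with a constant depending only on $g$. By (11), it differs by $O(\zeta)$ from the function $V_t$ of Lemma 4 for the frozen matrix. Differentiating $\Delta$ gives $\dot\Delta=\tilde V_t(\kappa)+O(\eta)$.

Set $\theta=\omega(\Delta-\Delta^*)$. Statement 3 of Lemma 2, together with (9) and (11), gives for small $\zeta$

$$\omega^{-1}\dot\kappa=G(\kappa,\theta,\bar u)+O(1/\omega),\qquad \omega^{-1}\dot\theta=\tilde V_t(\kappa)+O(1/\omega).\tag{12}$$

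By (3), we also have $|\theta(0)|\le\gamma'$ for small $\zeta$.

*Step 2: Induction over cycles.* We construct times $0=t_0<t_1<\cdots$ such that each interval $[t_l,t_{l+1}]$, in the rescaled time $\tau=\omega(t-t_l)$, is a cycle as in Lemma 5. We also maintain $|P(t_l)|\le1$, and $|P|\le2$ throughout.

Suppose this is done up to $t_l$. We check (4) on $[0,t_l]$ for the frozen matrix $W(t_l)$.

- By (7), each cycle contributes $O(\delta^2/\omega)$ to the time integral of the distance from $\kappa$ to the addresses. Each cycle lasts between $1/(M\omega)$ and $3/(c\omega)$. Summing with exponential weights gives the first condition.
- Within the rectangle, $|\Delta-\Delta^*|\le2/\omega$. Equation (11) and statement 4 of Lemma 2 transfer this bound, up to $O(\zeta)$, to the frozen response. This gives the second condition.
- The third condition is part of the induction hypothesis.

The constant $C_0$ obtained in this way does not depend on $\delta$ or $l$. Lemma 4 shows that $v=\tilde V_{t_l}$ belongs to $\mathcal V$, and that

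$$v=v^*+O(\delta),\qquad v_0=\hat v_0+O(\delta^2),\qquad\hat P=P(t_l)+O(\delta).$$

Over a time $3/(c\omega)$, both $\tilde V_t$ and $\bar u$ change by $O(1/\omega)$. Since $\omega$ was chosen after $G$ and $\gamma'$, equation (12) satisfies the hypotheses of Lemma 5 with this $v$ and with $u=\bar u(t_l)$. This defines $t_{l+1}$.

For this $v$ we have $\tilde P=\hat P$, and (8) gives $\pi=y^*+O(\delta)$. The maxima in the definition of $\ell$ are therefore inactive. Put $D=\sum_{j\ge1}v_j\pi_j=|\hat v_0|\pi_0$. Then

$$T_j'=\pi_j/D\quad(j\ge1),\qquad T_0'=(\pi_0+O(\delta^2))/D .$$

By (7), the average of $\psi_j(\kappa)$ over the cycle is $\pi_j+O(\delta^2)$. Integrating $\dot y_j=-y_j+\psi_j(\kappa)$ and dividing by $\delta$ yields

$$\frac{P(t_{l+1})-P(t_l)}{t_{l+1}-t_l}=-P(t_l)+\hat P+f(\hat P,\bar u(t_l))+O(\delta)=f(P(t_l),\bar u(t_l))+O(\delta).$$

Let $p$ interpolate linearly between the values $P(t_l)$. Within a cycle, $P$ changes by $O(1/(\delta\omega))=O(\delta)$. Hence

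$$|p-P|=O(\delta),\qquad|\dot p-f(p,\bar u)|=O(\delta).$$

Since $f$ points strictly inward on the unit sphere, $p$ cannot leave the unit ball when $\delta$ is small. This closes the induction. The cycle lengths are bounded below, so $t_l\to\infty$.

*Step 3: Output.* By (10), (11) and Lemma 2,

$$\langle w^{(j)},\phi(x)\rangle=(\psi_j(\kappa)-y_j^*)/\delta+O(\delta).$$

Thus $z_j$ and $P_j$ solve the same stable linear equation, up to a forcing of size $O(\delta)$, and both start at zero. So $|z-P|=O(\delta)$. ∎

**Part (a)** is Proposition 6 with constant $\chi$ and small $\delta$.

**Part (b).** Equation (11) and Lemmas 2 and 4 give $\langle W\phi_i,x(t)\rangle=g^2(\mathsf Ky(t))_i+O(\delta^2)$. Define $\Pi x$ as coordinates $1,\dots,d$ of

$$\delta^{-1}\Big((g^2\mathsf K)^{-1}\big(\langle W\phi_i,x\rangle\big)_{i=0}^k-y^*\Big).$$

Then $\Pi x(t)=P(t)+O(\delta)$, and the Lipschitz constant of $\Pi$ does not depend on $N$. Moreover,

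$$x-x^*-(\kappa-a_+)m=W(r-r^*)+O(\eta+\zeta)=O(\delta).$$

**Part (c).** By (7), $\kappa$ moves by at least $1/2$ during the first cycle, which lasts at most $3/(c\omega)$. Hence $\|n\|\ge\sup|\dot\kappa+\kappa|\ge c\omega/6-A-3$. The first singular value of $J$ is at least $\|m\|\|n\|-3g$, and the second is at most $3g$. Since $\|m\|\to1$, the claim holds for large $\omega$.

**Part (d).** Choose a smooth path $\kappa^\circ$ on $[-T_0,0]$ that starts at $0$, lies in $\mathcal K$ after time $-T_0+1$, and ends at $a_+$. After time $-T_0+1$, let it switch rapidly among the addresses, spending fractions of time close to $y_j^*$ at $a_j$. Solve

$$\dot h^\circ=-h^\circ+W\phi(\kappa^\circ m+I+h^\circ),\qquad h^\circ(-T_0)=0,$$

and extend $h^\circ$ by zero to earlier times.

Take the drive equal to $\nu^*$ before $-T_0+1$ and concentrated at $b_{\kappa^\circ(t)}$ afterwards. For this drive, $|\mathcal Dh^\circ|_0=O(e^{-T_0/2})$. The defect of the constant path $Wr^*$ is as small as desired if the switching is fast enough. Lemma 1 therefore allows a choice with $\|h^\circ(0)-Wr^*\|\le\zeta/2$.

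Put $x^\circ=\kappa^\circ m+I+h^\circ$. The Euler and conditioning argument of Lemma 2 needs no contraction on a bounded time interval. It shows that $\langle n,\phi(x^\circ(t))\rangle$ converges in probability, uniformly on $[-T_0,0]$, to a deterministic continuous function $\beta^\circ(t)$. Set

$$s_0=\dot\kappa^\circ+\kappa^\circ-\beta^\circ .$$

Then $x^\circ$ solves (1) with $u=0$ and $\xi=s_0m+o(1)$. Since $\|J\|$ is bounded independently of $N$, Gronwall's inequality proves (d). ∎

### Synaptic turnover: proof of Theorem 2

With probability tending to one, the section $\mathcal G_X=\{\chi:(X,\chi)\in\mathcal G_N\}$ has Gaussian measure at least $1/2$ and contains $\chi(0)$. Put $\zeta'=\zeta/(3+2g)$.

Fix such an $X$. By Gaussian isoperimetry, for each integer $l$ the matrix $\chi(l)$ is within Frobenius distance $\zeta'$ of some $\chi_l\in\mathcal G_X$, except with probability at most $e^{-N\zeta'^2/2}$. We take $\chi_0=\chi(0)$.

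Write

$$\chi(l+s)=e^{-s/\tau_\chi}\big(\chi(l)+B(e^{2s/\tau_\chi}-1)\big),$$

where $B(t)$ is a matrix Brownian motion with entry variance $t/N$. Lévy's maximal inequality and the Gaussian norm bound give

$$\sup_{0\le s\le1}\|\chi(l+s)-\chi(l)\|\le\frac3{\tau_\chi}+3\sqrt{e^{2/\tau_\chi}-1},$$

except with probability at most $3e^{-N/2}$. The right side is at most $\zeta'$ once $\tau_\chi\ge\tau_0$, for a suitable $\tau_0$.

For small $c_0$, a union bound makes these estimates hold for all $l\le e^{c_0N}+1$. Then $\|\chi_{l+1}-\chi_l\|\le3\zeta'\le\zeta$. Apply Proposition 6 on this time interval to the path $\chi_{\lfloor t\rfloor}$, with

$$\xi(t)=g\big(\chi(t)-\chi_{\lfloor t\rfloor}\big)\phi(x(t)).$$

This perturbation has norm at most $2g\zeta'\le\zeta$. ∎

### Truncated connectivity: proof of Theorem 3

With probability tending to one, $n\ne0$ and $\|J\|\le B$ for a constant $B$. Let $R_0=\lfloor c_1N\rfloor$. Let $\mathcal L$ and $\mathcal M$ be the spans of the leading $R_0$ left and right singular vectors of $J$. Write $y_\perp$ for the component of $y$ orthogonal to $n$.

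Given $X$, let $O$ be an independent uniform orthogonal matrix fixing $n$. The matrix $JO$ has the same conditional law as $J$, and its singular spaces are $\mathcal L$ and $O^T\mathcal M$. Fix a small $\gamma_0>0$. For a fixed $y$ with $\|y\|\le1$, concentration on the sphere gives

$$\|\operatorname{proj}_{O^T\mathcal M}\,y_\perp\|\le\sqrt{R_0/(N-1)}+\gamma_0,$$

except with probability at most $e^{-N\gamma_0^2/4}$.

Apply this to $y=\phi(I+e)$, with $e$ in a $\gamma_0$-net of the ball of radius $B$ in $\mathcal L$. The net is independent of $O$ and has at most $(1+2B/\gamma_0)^{R_0}$ points. If $c_1$ is small, a union bound shows that, with probability tending to one,

$$\|\operatorname{proj}_{\mathcal M}\phi(I+e)_\perp\|\le3\gamma_0\qquad\text{for all }e\in\mathcal L\text{ with }\|e\|\le B.$$

Now let $R\le R_0$. Every solution of the truncated network approaches the set of points $I+e$ with $e$ in this ball. Consequently,

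$$J_R\phi(x)=\tilde m\,\langle n,\phi(x)\rangle+\epsilon(t),\qquad \tilde m=\frac{J_Rn}{\|n\|^2},\qquad\limsup_{t\to\infty}\|\epsilon(t)\|\le\gamma_1:=3B\gamma_0 .$$

Let $\dot\kappa=-\kappa+\langle n,\phi(x)\rangle$, and write $x=I+\kappa\tilde m+\varrho$. Then $\dot\varrho=-\varrho+\epsilon$. Hence $\limsup\|\varrho\|\le\gamma_1$ and $\limsup\|\dot\varrho\|\le2\gamma_1$. It follows that

$$\dot\kappa=F(\kappa)+\epsilon_1(t),\qquad F(\kappa)=-\kappa+\langle n,\phi(I+\kappa\tilde m)\rangle,\qquad\limsup|\epsilon_1|\le\|n\|\gamma_1 .$$

Multiply by $\dot\kappa$ and integrate. The integral of $F(\kappa)\dot\kappa$ stays bounded because $\kappa$ is bounded. By the Cauchy–Schwarz inequality, the long-time root mean square of $\dot\kappa$ is at most $\|n\|\gamma_1$. Since $\|\tilde m\|\le B/\|n\|$, that of $\|\dot x\|$ is at most $(B+2)\gamma_1$. Choosing $\gamma_0$ small proves the theorem. ∎

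The statement about outputs in *Results* follows because $\dot z_j$ is, up to a decaying term, a leaky average of $\langle w^{(j)},\phi'(x)\dot x\rangle$. At $g=0$, the same scalar argument applies to $J$ itself with $\epsilon=0$, and it rules out a sustained oscillation.
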